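\documentclass[11pt,a4paper,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Geo}{\operatorname{Geo}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Are short sub-Riemannian geodesics unique?}
\author{Claude}
\date{Autonomous unpublished manuscript}

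\begin{document}
\maketitle

\begin{abstract}
A short arc of a normal sub-Riemannian extremal is the only length minimizer between its end-points. We show that for abnormal minimizers this can fail at every point and at every scale. We construct a sub-Riemannian Carnot group, of large rank and of step at most $69$, and a real-analytic minimizing geodesic in it, such that for any two distinct points of this geodesic the set of minimizers joining them contains a Hilbert cube. The geodesic also branches at each of its interior points. The proof forces competitors to stay close to solutions of an algebraic differential equation without uniqueness, along which the length depends only on the end-points.
\end{abstract}

\paragraph*{Keywords:} sub-Riemannian geometry, Carnot group, abnormal extremal, local uniqueness, branching

\paragraph*{MSC 2020:} 53C17, 49K15, 53C22, 22E25

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
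\section{Introduction}\label{sec:intro}

\paragraph{Motivations.}
J\'o\'zwikowski and Respondek \cite{JR} explain the local optimality of a normal sub-Riemannian (\emph{SR}) extremal by following a homotopy from the extremal to a competitor. If the competitor spends no more energy, the end-point of the homotopy drifts away and cannot come back in a short time. In their argument, minimality and uniqueness are two readings of one estimate. This suggests that the two properties might always come together:
\begin{equation}\label{eqn:Q}\tag{Q}
\text{Is a short arc of a minimizing geodesic the only minimizer between its end-points?}
\end{equation}
A weaker expectation is that every minimizing geodesic has at least \emph{one} such arc.

There is good evidence for a positive answer. After Montgomery \cite{Mon} found the first strictly abnormal minimizer, Liu and Sussmann \cite{LS} proved that short arcs of regular abnormal extremals in rank two are unique minimizers. By \cite{CJT}, this gives the weaker expectation for generic structures. In Carnot groups of step at most three all minimizers are real-analytic \cite{TY,LLMV}, so a proper subarc of a minimizer can never be exchanged for a different one. In any real-analytic structure, a minimizer is analytic on an open dense set of times \cite{Sus}. The minimality criteria of \cite{AS,BPS} likewise concern curves that are isolated, in the $C^1$ topology, among horizontal curves with the same end-points.

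On the other hand, minimizers need not be smooth \cite{CJMRSSS}, and they can branch. Branching was found by Mietton and Rizzi \cite{MR} for normal geodesics. It was obtained in \cite{RSS} for real-analytic structures and Carnot groups, and in \cite{RST} for regular abnormal geodesics. Cavallucci, Le Donne and Nicolussi Golo \cite{CLN} construct Carnot geodesics with any finite number of singularities, which split into a one-parameter family after the last one. Branching alone does not decide \eqref{eqn:Q}, as the normal examples show: the branches would have to meet again, arbitrarily soon and with exactly equal lengths. Abnormal curves that split and rejoin along an infinite chain of loops appear in the work of Wang and Zelenko \cite{WZ} on the Sard conjecture.

We show that even the weaker expectation is false (Theorem \ref{thm:main}). In a suitable Carnot group there is a real-analytic minimizing geodesic, any two points of which are joined by an infinite-dimensional family of minimizers. In this respect it behaves like a coordinate axis of the plane with the maximum norm, although the metric comes from a scalar product. We know of no earlier SR example in which uniqueness fails on all subarcs, in which every time is a branching time, or in which the minimizers between two points form a set of infinite dimension. The rank of our group is large, and we make no claim about rank two or about free Carnot groups.

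\paragraph{Outline of the proof.}
We want homotopies of horizontal curves along which neither the end-point nor the length changes. We must also exclude all shorter curves.

We begin with a linear flow on $\R\times\mathbb T^3$ and map it to a Euclidean space so that a hypersurface is pinched to a single curve $\Gamma_0$. Orbits almost tangent to the hypersurface cross it twice within a short time. Their images are small \emph{bumps}, which leave $\Gamma_0$ and return to it. Bumps can be placed anywhere, and all their concatenations solve one system of algebraic differential equations. This is the mechanism of Rubel's universal equation \cite{Rub}.

The lengths must agree exactly, so no estimate can be used for this purpose. We choose the pinching map so that the squared speed is a \emph{linear} function of the state (Lemma \ref{lem:speed}). Oscillating factors of modulus one, as in the twists of Nash \cite{Nash}, make this possible with finitely many coordinates. One more coordinate then gives a Pythagorean hodograph \cite{FS}, and the length becomes the increment of a linear function.

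Each equation $P=0$ is imposed by a new coordinate that integrates $P^2$. This device comes from \cite{Mon,LS}. Its combination with iterated primitives and approximate calibrations appears in \cite{CLN}, and Hakavuori \cite{Hak} showed that trajectories of polynomial ODEs lift to abnormal curves in Carnot groups. Here a competitor that moves in a wrong direction for a time $\delta$ loses length of order $\delta$, while it violates the equations so slightly that it gains only $o(\delta)$ (Lemmata \ref{lem:shadow} and \ref{lem:minimal}).

The last difficulty is specific to uniqueness. Lifting curves to a Carnot group preserves minimality, but it usually separates their end-points, because the group also records the integrals of all left translates of $P^2$. If one recorded quantity increased on every bump, our geodesic would be unique. To prevent this, we split the equations into relations between only two variables, and integrate each of them against its own clock. The clocks oscillate with different frequencies, which lets us close up all the additional coordinates at once (Lemma \ref{lem:closing}).

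\paragraph{Organization of the paper.}
Section \ref{sec:geodesics} fixes the setting and ends with the main result and a corollary. Section \ref{sec:construction} contains the construction and the proof. The group law, an interpolation inequality and the proof of Lemma \ref{lem:shadow} are given in Appendix \ref{app:technical}.

\paragraph{Notation and conventions.}
We write $\mathbb T=\R/2\pi\Z$, and $\ii$ is the imaginary unit. Norms of vectors are Euclidean, and $|N|$ is the Lebesgue measure of a set $N\subset\R$. The symbols $a\lesssim b$ and $a=O(b)$ mean $|a|\le Cb$, where $C$ depends only on the structure being constructed. In particular, $C$ does not depend on the arc or on the competitor.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimizing geodesics in Carnot groups}\label{sec:geodesics}

\paragraph{The geodesic problem.}
A \emph{Carnot group} of step $s$ is a connected, simply connected Lie group $G$ whose Lie algebra splits as $V_1\oplus\dots\oplus V_s$, with $[V_1,V_i]=V_{i+1}$, $V_s\ne0$ and $V_{s+1}=0$, together with a scalar product on $V_1$. Its \emph{rank} is $\dim V_1$. A Lipschitz curve $\gamma$ in $G$ is \emph{horizontal} if its velocity, translated on the left to the identity, is a function $u$ with values in $V_1$. We call $u$ the \emph{control}, and $l(\gamma)=\int|u|$ the \emph{length}.

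A horizontal curve is a \emph{minimizing geodesic}, or a \emph{minimizer}, if no horizontal curve with the same end-points is shorter. Let $\Geo(q_0,q_1)$ be the set of minimizers from $q_0$ to $q_1$, parametrized on $[0,1]$ with constant speed. We view it as a subset of $C([0,1],G)$, with the uniform distance taken in exponential coordinates.

\paragraph{Normal extremals.}
By the Pontryagin Maximum Principle every minimizer is a normal or an abnormal extremal, see \cite{ABB}. For the first class the answer to \eqref{eqn:Q} is classical.

\begin{theorem}[see \cite{JR,LS}]\label{thm:normal}
Let $\gamma:[0,T]\to Q$ be a unit-speed normal extremal of a smooth SR manifold $Q$. Every sufficiently short subarc of $\gamma$ is a minimizer, and up to parametrization it is the only minimizer between its end-points.
\end{theorem}

\paragraph{Failure of local uniqueness.}
Our main result separates the two conclusions of this theorem.

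\begin{theorem}[A nowhere unique geodesic]\label{thm:main}
For every integer $K\ge1$ there are a Carnot group $G$ of step at most $69$, a real-analytic unit-speed horizontal curve $\gamma:\R\to G$ and a number $\eps>0$ such that the following holds whenever $0<s_1-s_0<\eps$.
\begin{enumerate}[(a)]
\item The arc $\gamma|_{[s_0,s_1]}$ is a minimizer.
\item The set $\Geo(\gamma(s_0),\gamma(s_1))$ contains a homeomorphic copy of the Hilbert cube $[0,1]^{\mathbb N}$. This copy contains the arc itself and consists of curves of class $C^K$.
\item For each $s_*\in(s_0,s_1)$, some unit-speed minimizer from $\gamma(s_0)$ to $\gamma(s_1)$ coincides with $\gamma$ on $[s_0,s_*]$ and lies outside $\gamma(\R)$ at all times $s>s_*$ close to $s_*$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:normal}, no subarc of $\gamma$ is normal. Normal extremals issuing from a point are parametrized by their initial covectors. No such description of all minimizers is possible, whatever finite-dimensional data are used.

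\begin{corollary}
For $\gamma,s_0,s_1$ as in Theorem \ref{thm:main}, the set $\Geo(\gamma(s_0),\gamma(s_1))$ is not covered by the images of countably many locally Lipschitz maps from finite-dimensional manifolds to $C([0,1],G)$.
\end{corollary}
\begin{proof}
Otherwise the Hilbert cube would be covered by countably many compact sets of finite Hausdorff dimension, hence of finite topological dimension \cite{HW}. By Baire's theorem one of them would contain a non-empty open subset of the Hilbert cube. Such a subset contains cubes of every dimension.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The pinching approach}\label{sec:construction}

Throughout the proof
$$n:=17,\qquad m:=\max(6n,\,n+K).$$

\paragraph{A pinched flow.}
On $\R\times\mathbb T^3$, with coordinates $(t,\vt)=(t,\vt_1,\vt_2,\vt_3)$, consider the vector field $\pa:=\pa_t+\pa_{\vt_1}$ and the functions
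$$\rho:=\cos\vt_1-\cos\vt_2,\qquad \beta:=\rho^m\sin\vt_3,\qquad \beta_k:=\beta e^{\ii k\cdot\vt}\quad\text{for }k\in\Lambda:=\{-m,\dots,m\}^3 .$$
Let $\g$ be the real vector with components $1,\cos t,\sin t$ and $\re\beta_k,\im\beta_k$ for all $k\in\Lambda$. We use three finite-dimensional spaces of real functions:
\begin{itemize}
\item $\A_1$ is spanned by the components of $\g$;
\item $\A_2$ is spanned by the products of two elements of $\A_1$;
\item $\A_0$ is spanned by $1,\cos t,\sin t$ and the real and imaginary parts of $\rho\beta_k$ for $k\in\{0,e_1,e_2,e_3\}$, where $e_1,e_2,e_3$ is the standard basis of $\Z^3$.
\end{itemize}
Thus $\A_1$ contains $\beta q$ for every real trigonometric polynomial $q(\vt)$ of degree at most $m$ in each variable. In particular $\A_0\subset\A_1\subset\A_2$ and $\pa\A_0\subset\A_1$. Define
$$w:=\cos t+\rho^n\beta\in\A_1,\qquad \Phi:=(\g\otimes\g,\ w).$$
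The components of $\Phi$ span $\A_2$. On the set $\{\beta=0\}$ the map $\Phi$ depends on $t$ only, so it pinches this set to a curve.

\begin{lemma}\label{lem:speed}
The function $|\pa^n\Phi|^2$ belongs to $\A_2$. Moreover, for some constant $C_0$,
\begin{equation}\label{eqn:speed}
|\pa^n\Phi|^2=C_0+\sin^2t-2\vt_3\sin t\;\pa^n(\rho^{m+n})+O(\vt_3^2)\qquad\text{as }\vt_3\to0 .
\end{equation}
\end{lemma}
\begin{proof}
By induction on $i\le m$,
\begin{equation}\label{eqn:dbeta}
\pa^i\beta=\rho^{m-i}q_i\sin\vt_3 ,
\end{equation}
where $q_i(\vt_1,\vt_2)$ is a trigonometric polynomial of degree at most $i$ in each variable. Hence, for $i,l\le n$, the product
$$\pa^i\beta\,\pa^l\beta=\beta\cdot\rho^{m-i-l}q_iq_l\sin\vt_3$$
lies in $\A_1$ and is $O(\vt_3^2)$. In the scalar products
$$g_{il}:=\langle\pa^i\g,\pa^l\g\rangle=\text{const}+\sum_{k\in\Lambda}\re\left[(\pa+\ii k_1)^i\beta\cdot(\pa-\ii k_1)^l\beta\right]$$
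the factors $e^{\ii k\cdot\vt}$ have cancelled. So for $i,l\le n$ we have $g_{il}\in\A_1$ and $g_{il}=\text{const}+O(\vt_3^2)$. By the Leibniz rule,
$$|\pa^n(\g\otimes\g)|^2=\sum_{i,l=0}^n\binom ni\binom nl\,g_{il}\,g_{n-i,n-l},$$
which lies in $\A_2$ and equals $C_0+O(\vt_3^2)$. Finally, $\pa^nw=-\sin t+\pa^n(\rho^{m+n})\sin\vt_3$ belongs to $\A_1$. Its square belongs to $\A_2$ and gives the other terms of \eqref{eqn:speed}.
\end{proof}

Let $E$ be the linear span of the values of $\Phi$, with the induced Euclidean structure. For each $v\in\A_2$ there is a unique linear form $Y\mapsto Y[v]$ on $E$ such that
$$\Phi(t,\vt)[v]=v(t,\vt).$$
It depends linearly on $v$, and we extend it complex-linearly to complex-valued $v$.

\paragraph{The constraints.}
Choose $v_1,\dots,v_{J'}\in\A_1$ such that the tensors $v_j\otimes v_j$ span the symmetric square of $\A_1$. Let $v_{J'+1},\dots,v_{J-1}$ be a basis of $\A_0$; this defines $J$. Each of these functions has the form
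$$v_j=v_j^0(t)+\rho^{m_j}\sin\vt_3\;\tilde v_j(\vt),$$
where $v_j^0,\tilde v_j$ are trigonometric polynomials, $m_j=m$ for $j\le J'$, and $m_j=m+1$ for $j>J'$. After a small perturbation of the $v_j$ we may assume that
\begin{equation}\label{eqn:generic}
v_j^0\text{ is not constant}\quad\text{and}\quad\tilde v_j(0)\ne0\qquad(1\le j<J).
\end{equation}
Put
$$W:=|\pa^n\Phi|^2+J\in\A_2,\qquad \omega_j:=\frac1{j+2}\quad(1\le j\le J),\qquad E':=E\times\C^J .$$
For $Y\in E'$, the symbol $Y[v]$ refers to the component in $E$, and $\kappa_1(Y),\dots,\kappa_J(Y)$ are the components in $\C^J$.

Consider the state space $H:=\R\times(E')^n\times\R^2$, with points $h=(t,Y_0,\dots,Y_{n-1},y,p)$. The controls $u=(u_t,u_Y,u_y)$ lie in the Euclidean space $V:=\R\times E'\times\R$, and the dynamics is
\begin{equation}\label{eqn:system}
\begin{gathered}
\dot t=u_t,\qquad \dot Y_{n-1}=u_Y,\qquad \dot y=u_y,\\
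\dot Y_i=u_tY_{i+1}\quad(0\le i<n-1),\qquad \dot p=\tfrac12u_tY_0[W].
\end{gathered}
\end{equation}
We give the weight $1$ to $t$ and $y$, the weight $n-i$ to $Y_i$, and the weight $n+1$ to $p$.

The \emph{constraints} are the following polynomials $P_1,\dots,P_{3J}$ on $H$:
\begin{enumerate}[(C1)]
\item $P_j=Y_0[v_j^2]-Y_0[v_j]^2$ for $j\le J'$;
\item $P_j=Y_1[v_j]-Y_0[\pa v_j]$ for $J'<j<J$;
\item $P_J=y-p$;
\item $P_{J+1},\dots,P_{3J}$ are the real and imaginary parts of $\kappa_l(Y_1)-\ii\omega_l\kappa_l(Y_0)$ for $1\le l\le J$.
\end{enumerate}
As written, each has the form $P_j=A_j-B_j^{d_j}$, where $d_j\in\{1,2\}$ and each of $A_j,B_j$ is a linear form of a single weight. To $P_j$ we attach a \emph{clock}, the linear form on $V$ given by
$$\tau_j(u):=u_t+\tfrac12\re\kappa_j(u_Y)\quad(j\le J),\qquad \tau_j(u):=u_t\quad(j>J).$$

\paragraph{Construction of the group.}
Let $\W_j$ be the space of functions on $H$ spanned by the monomials in $t,A_j,B_j$ of weight at most $4n$. Note that $P_j^2\in\W_j$. We add to \eqref{eqn:system} the variables $z_j\in\W_j^*$, governed by
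\begin{equation}\label{eqn:z}
\dot z_j(f)=f(h)\,\tau_j(u)\qqu\text{for }f\in\W_j .
\end{equation}
A \emph{trajectory} is a Lipschitz solution of \eqref{eqn:system}--\eqref{eqn:z} in $\widehat G:=H\times\prod_j\W_j^*$. Its length is $\int|u|$.

\begin{lemma}\label{lem:group}
The space $\widehat G$ has a Lie group structure, with a closed subgroup $G$ that is a Carnot group of step at most $4n+1=69$ and first layer $V$. Trajectories are exactly the left translates of horizontal curves of $G$, with the same controls.
\end{lemma}
The proof is in Appendix \ref{app:technical}. Theorem \ref{thm:main} is invariant under left translations, so from now on we work with trajectories.

\paragraph{A family of curves with known length.}
For $\xi=(a,\theta,\psi)\in\R^3$ define a curve in $E'$ by
$$\Gamma_\xi(t):=\Big(\Phi(t,\,t-a,\,\theta,\,\psi),\ \big((\ii\omega_j)^{-n}e^{\ii\omega_jt}\big)_{j\le J}\Big).$$
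Its first component is the image of an orbit of $\pa$. Each derivative of $\Gamma_\xi$ is bounded uniformly in $t$ and $\xi$, and
\begin{equation}\label{eqn:W}
|\Gamma_\xi^{(n)}(t)|^2=\Gamma_\xi(t)[W].
\end{equation}
All triples with $\psi=0$ give the same curve $\Gamma_0$. Each component of $\Phi$ is a function of $t$ plus $\beta$ times a trigonometric polynomial. Therefore \eqref{eqn:dbeta} yields
\begin{equation}\label{eqn:flat}
|\Gamma_\xi^{(i)}(t)-\Gamma_0^{(i)}(t)|\lesssim|\beta(t-a,\theta,\psi)|^{1-i/m}\qquad(0\le i<m).
\end{equation}

A triple $\xi$ with $0<\theta<1$ will be called a \emph{bump}, with \emph{support} $[a-\theta,a+\theta]$ and \emph{amplitude} $\psi$. At both ends of the support $\rho$ vanishes. Given finitely many bumps with disjoint supports, let $\Gamma$ be equal to $\Gamma_\xi$ on the support of each bump $\xi$, and to $\Gamma_0$ elsewhere. By \eqref{eqn:flat}, $\Gamma$ is of class $C^{m-1}$. By \eqref{eqn:W}, the formulas
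\begin{equation}\label{eqn:lift}
Y_i=\Gamma^{(i)}(t),\qquad y=p,\qquad u=\big(1,\ \Gamma^{(n)},\ \tfrac12|\Gamma^{(n)}|^2\big)
\end{equation}
define a trajectory parametrized by $t$, once initial values of $y$ and $z_j$ are chosen.

With no bumps, and with $y=0$, $z_j=0$ at $t=0$, we obtain a real-analytic trajectory $\gamma$. Up to a translation and a passage to arclength, this is the curve of Theorem \ref{thm:main}. In the presence of bumps, we choose the trajectory that agrees with $\gamma$ before the first bump, and call it a \emph{bump trajectory}. It is of class $C^{m-n}$, hence $C^K$.

All constraints vanish identically along a bump trajectory, and its clocks are
\begin{equation}\label{eqn:clock}
\tau_j(u)=c_j(t):=1+\tfrac12\cos\omega_jt\qquad(j\le J).
\end{equation}
Its speed is $|u|=1+\frac12|\Gamma^{(n)}|^2=u_t+u_y$. Thus its length on $[t_0,t_1]$ equals
\begin{equation}\label{eqn:length}
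t_1-t_0+y(t_1)-y(t_0),
\end{equation}
which depends only on the end-points.

\paragraph{Closing up the end-points.}
After a bump the variables $Y_i$ return to their values on $\gamma$, but in general $y$, $p$ and $z_j$ do not. Further bumps can repair this.

\begin{lemma}\label{lem:closing}
For any $t_0<t_1$ there are $r_0>0$ and bump trajectories $\gamma_r$, $r\in[0,r_0]$, such that $\gamma_0=\gamma$ and $\gamma_r=\gamma$ outside $(t_0,t_1)$. The map $r\mapsto\gamma_r$ is injective and continuous in the $C^K$ topology. For $r>0$ we have $\gamma_r(t)\notin\gamma(\R)$ for all $t>t_0$ close to $t_0$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the space of real polynomials $F(t,B)$ of degree at most $8n$ with $F(t,0)=0$, and let $Z:=\R\times\mathcal F^J$. For a bump trajectory with supports in $[t_0,t_1]$, define $\Theta\in Z^*$ by
$$\Theta(\zeta):=\lambda\,y(t_1)+\sum_{j=1}^J\int_{t_0}^{t_1}F_j\big(t,B_j(t)\big)\,c_j(t)\dd t,\qquad\zeta=(\lambda,F_1,\dots,F_J).$$
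Along the trajectory $A_j=B_j^{d_j}$. So each $f\in\W_j$ reduces to a polynomial in $t$ plus $F(t,B_j)$ for some $F\in\mathcal F$. The variables $z_j$ with $j>J$ are not affected by bumps. Consequently, if $\Theta$ has the same value as for $\gamma$, then the trajectory coincides with $\gamma$ for $t\ge t_1$.

Fix the supports. Then $\Theta$ is a smooth function of the amplitudes. When all amplitudes vanish, its partial derivative with respect to the amplitude of the bump supported on $[a-\theta,a+\theta]$ is a vector $D(a,\theta)\in Z^*$ that does not depend on the other bumps.

\medskip\noindent\emph{Claim.} Let $I\subset(t_0,t_1)$ be a non-empty open interval. For small $\theta$, the vectors $D(a,\theta)$ with $[a-\theta,a+\theta]\subset I$ span $Z^*$.

\medskip
To prove the claim, let $B_j^0(t)$ be the value of $B_j$ along $\gamma$, and put
$$Q_j(t):=c_j(t)\,(\pa_BF_j)\big(t,B_j^0(t)\big).$$
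For $|x|\le\theta$ define
$$\phi_j(x):=(\cos x-\cos\theta)^{m_j}\,\tilde v_j(x,\theta,0)\quad(j<J),\qquad\phi_J(x):=(\cos x-\cos\theta)^{m+n},$$
and extend these functions by zero. The derivative of $B_j(t)$ with respect to the amplitude is $\phi_j(t-a)$ in case (C1), and $\phi_j'(t-a)$ in case (C2). In case (C3) we have $B_J=y$, and by \eqref{eqn:speed} the derivative of $\dot y(t)$ is $-\sin t\;\phi_J^{(n)}(t-a)$. Integration by parts gives
\begin{equation}\label{eqn:D}
D(a,\theta)(\zeta)=\sum_{j=1}^J\int_{-\theta}^\theta H_j(a+x)\,\phi_j(x)\dd x,
\end{equation}
where $H_j=Q_j$ in case (C1), $H_j=-Q_j'$ in case (C2), and
$$H_J(t)=\Big(\frac{\mathrm d}{\mathrm dt}\Big)^n\Big[\sin t\;\Big(\lambda+\int_t^{t_1}Q_J\Big)\Big].$$

Each $B_j^0$ is the sum of a linear function of $t$ and a \emph{non-constant} trigonometric polynomial. This follows from \eqref{eqn:generic} for $j<J$, and from \eqref{eqn:speed} for $j=J$. Hence $H_j$ is a sum of elements of the spaces $\C[t]e^{\ii\omega t}$, where $\omega$ runs over a finite subset of $\Z\cup(\Z\pm\omega_j)$ that does not depend on $\zeta$.

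For small $\theta$ the function $\phi_j$ has constant sign, by \eqref{eqn:generic}, and $\int e^{\ii\omega x}\phi_j(x)\dd x\ne0$ for all these $\omega$. The operator $H\mapsto\int H(\cdot+x)\phi_j(x)\dd x$ then maps each of the spaces $\C[t]e^{\ii\omega t}$ injectively into itself.

Suppose that \eqref{eqn:D} vanishes for $a$ in an interval, hence for all $a$. The classes $\Z$ and $\Z\pm\omega_j$, $1\le j\le J$, are pairwise disjoint. So, for every $j$, the part of $H_j$ with frequencies in $\Z+\omega_j$ is zero. Differentiation and multiplication by $\sin t$ are injective on functions with such frequencies. Therefore the corresponding part of $Q_j$ is zero as well:
$$\tfrac14e^{\ii\omega_jt}\,(\pa_BF_j)\big(t,B_j^0(t)\big)=0 .$$
Write $B_j^0(t)=\alpha t+q(t)$ with $q$ periodic. For each $b$ in the range of $q$, which is a non-degenerate interval, the polynomial $t\mapsto(\pa_BF_j)(t,\alpha t+b)$ has infinitely many zeros. Thus $\pa_BF_j=0$, and so $F_j=0$. What remains is $H_J=\lambda\cos t$, which forces $\lambda=0$. This proves the claim.

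\medskip
Take a bump of amplitude $r$ whose support begins at $t_0$ and ends before $t_1$. In the rest of $(t_0,t_1)$ choose $\dim Z$ disjoint open intervals. By the claim we can choose successively one support in each of them so that the vectors $D(a,\theta)$ form a basis of $Z^*$. The implicit function theorem gives their amplitudes as smooth functions of small $r$, vanishing at $r=0$, for which $\Theta$ stays constant. This defines $\gamma_r$.

On the first support $Y_0[\beta]=\rho^m\sin r$, with $\rho>0$ in the interior, whereas $Y_0[\beta]=0$ along $\gamma$. This gives the injectivity and the last assertion.
\end{proof}

\paragraph{A comparison of lengths.}
It remains to exclude shorter curves. By \eqref{eqn:lift} and \eqref{eqn:clock} there is $c>0$ with the following property. If $e\in V$ is the normalized control of $\gamma$ at any time, then
\begin{equation}\label{eqn:good}
|u-e|\le2c\quad\Longrightarrow\quad u_t\ge c\ \text{ and }\ \tau_j(u)\ge c\ \text{ for all }j.
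\end{equation}

Fix $t_0<t_1$, and let $e$ be the normalized control of $\gamma$ at $t_0$. A \emph{competitor} is a unit-speed trajectory from $\gamma(t_0)$ to $\gamma(t_1)$, defined for $s\in[0,L]$, with $L\le l(\gamma|_{[t_0,t_1]})$. In particular $L\lesssim t_1-t_0$. Along a competitor, dots denote derivatives with respect to $s$, and the coordinate $t=t(s)$ need not be monotone. Put
\begin{equation}\label{eqn:delta}
N:=\{s\in[0,L]:\ |u(s)-e|>2c\},\quad\text{and fix any }\delta\in(0,L]\text{ with }\delta\ge|N|.
\end{equation}
A competitor has to follow the curves $\Gamma_\xi$ very closely, although it may switch between them many times.

\begin{lemma}\label{lem:shadow}
If $t_1-t_0$ is smaller than a fixed positive constant, then along every competitor $|y-p|\lesssim\delta$. Moreover, $[0,L]$ can be cut into $O(\delta^{-2/m})$ consecutive closed intervals, some possibly reduced to points, and a triple $\xi\in\R^3$ can be attached to each of them, so that:
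\begin{enumerate}[(i)]
\item $\xi=0$ for the first and the last interval;
\item $|Y_0(s)-\Gamma_\xi(t(s))|\lesssim\delta^2$ on each interval;
\item for $i\le2n$, the difference $\Gamma_\xi^{(i)}(t(s))-\Gamma_0^{(i)}(t(s))$ is $O(L^{2/3})$ on each interval, and $O(\delta^{4/3})$ at its ends.
\end{enumerate}
\end{lemma}
We postpone the proof to Appendix \ref{app:technical}.

\begin{lemma}\label{lem:minimal}
There is $\eps>0$ such that $\gamma|_{[t_0,t_1]}$ is a minimizer whenever $0<t_1-t_0<\eps$.
\end{lemma}
\begin{proof}
Take a competitor. On each interval of Lemma \ref{lem:shadow} consider the following functions of $t$, evaluated at $t=t(s)$:
$$U:=\Gamma_\xi^{(n)},\qquad\mu:=\big(1+\tfrac12|U|^2\big)^{-1},\qquad\nu:=\mu\,\big(1,\,U,\,\tfrac12|U|^2\big).$$
The vector $\nu\in V$ has norm one. By (iii), $|\nu-e|\le c$ if $\eps$ is small. Hence $|u-\nu|\ge c$ on $N$. A direct computation gives
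\begin{equation}\label{eqn:calibration}
1-\tfrac12|u-\nu|^2=\langle\nu,u\rangle=u_t+u_y+\mu\langle U,u_Y-u_tU\rangle-\mu\big(u_y-\tfrac12u_t|U|^2\big).
\end{equation}

The last two terms are almost a derivative. To see this, put $D_i:=Y_i-\Gamma_\xi^{(i)}(t)$ and
$$S:=\sum_{i=0}^{n-1}(-1)^i\big\langle(\mu U)^{(i)},D_{n-1-i}\big\rangle-\mu\,(y-p).$$
We have $\dot D_i=u_tD_{i+1}$ for $i<n-1$, and $\dot D_{n-1}=u_Y-u_tU$. The derivative of the sum telescopes, so
$$\dot S=\mu\langle U,u_Y-u_tU\rangle-\mu\big(u_y-\tfrac12u_tY_0[W]\big)+(-1)^{n-1}u_t\big\langle(\mu U)^{(n)},D_0\big\rangle-u_t\,\mu'\,(y-p).$$
By \eqref{eqn:W}, $Y_0[W]=|U|^2+D_0[W]$. Since $D_0=O(\delta^2)$ and $y-p=O(\delta)$, identity \eqref{eqn:calibration} becomes
$$1-\tfrac12|u-\nu|^2=\dot t+\dot y+\dot S+O(\delta).$$

We integrate this over $[0,L]$. By (i), $S$ vanishes at $s=0$ and at $s=L$. By (iii), it jumps by $O(\delta^{4/3})$ between consecutive intervals. So the jumps add up to $O(\delta^{4/3-2/m})=O(\delta^{5/4})$. By \eqref{eqn:length}, the integral of $\dot t+\dot y$ is the length of $\gamma|_{[t_0,t_1]}$. We obtain
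$$L\ \ge\ l(\gamma|_{[t_0,t_1]})+\tfrac12c^2|N|-C\delta\,\big(L+\delta^{1/4}\big).$$
If $|N|>0$, take $\delta=|N|$. As $\delta\le L\lesssim\eps$, the last term is smaller than $\frac12c^2|N|$ for small $\eps$. If $|N|=0$, let $\delta\to0$. In both cases $L\ge l(\gamma|_{[t_0,t_1]})$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}.}
Take $G$ from Lemma \ref{lem:group} and $\eps$ from Lemma \ref{lem:minimal}. Translate $\gamma$ into $G$ and parametrize it by arclength. Its original speed is real-analytic and at least $1$. So the new parametrization is real-analytic, and an arc of length less than $\eps$ corresponds to an interval $[t_0,t_1]$ with $t_1-t_0<\eps$. This proves (a).

By \eqref{eqn:length}, the curves given by Lemma \ref{lem:closing} on any subinterval of $[t_0,t_1]$ have the same length as $\gamma$. Hence they are minimizers from $\gamma(t_0)$ to $\gamma(t_1)$. Choosing the subinterval that begins at the time corresponding to $s_*$, we get (c).

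For (b), choose pairwise disjoint non-degenerate closed intervals $I_1,I_2,\dots\subset(t_0,t_1)$. On $I_l$ take a family $\gamma^l_r$, $r\in[0,r_l]$, from Lemma \ref{lem:closing}. Decrease $r_l$ so that $\|\gamma_r^l-\gamma\|_{C^K}\le2^{-l}$ in the coordinates of $\widehat G$. For $x\in\prod_l[0,r_l]$ put
$$\gamma_x:=\gamma+\sum_l\big(\gamma^l_{x_l}-\gamma\big).$$
The partial sums are bump trajectories with the end-points and the length of $\gamma|_{[t_0,t_1]}$. They converge in $C^K$, uniformly in $x$. So each $\gamma_x$ is a minimizer of class $C^K$, and $x\mapsto\gamma_x$ is continuous. These properties persist under reparametrization with constant speed. Distinct $x$ give curves with distinct images, because the parameter $t$ is one of the coordinates. We have obtained a continuous injection of the compact space $\prod_l[0,r_l]$ into $\Geo(\gamma(t_0),\gamma(t_1))$, which is therefore an embedding. \qed

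\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical results}\label{app:technical}

\paragraph{A proof of Lemma \ref{lem:group}.}
Write $h=(t,x)$, where $x=(Y_0,\dots,Y_{n-1},y,p)$. System \eqref{eqn:system} reads
$$\dot t=u_t,\qquad\dot x=u_tRx+\iota(u_Y,u_y).$$
Here $\iota$ is the inclusion of the subspace of weight one, and $R$ is a linear map raising weights by one. This system is left-invariant for the group law
$$(t,x)(t',x'):=(t+t',\ e^{t'R}x+x').$$
The dilations $\Delta_r$, which multiply a coordinate of weight $i$ by $r^i$, are automorphisms of $H$.

A left translation $L_h$ changes $t$ by a constant. It changes a linear form in $x$ of weight $i$ by a polynomial in $t$ of degree less than $i$. Thus each $\W_j$ is invariant under left translations and under dilations. The group $H$ acts linearly on $\prod_j\W_j^*$ by $(h\cdot z)_j(f):=z_j(f\circ L_h)$. We give $\widehat G$ the structure of the semidirect product,
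$$(h,z)(h',z'):=(hh',\ z+h\cdot z').$$
The element $h$ sends the evaluation at the identity to the evaluation at $h$. So, for every $u\in V$, the vector field $X_u$ defined by \eqref{eqn:system}--\eqref{eqn:z} is left-invariant.

Extend the dilations by $(\Delta_rz)_j(f):=r\,z_j(f\circ\Delta_r)$. They are automorphisms of $\widehat G$, and they grade its Lie algebra by weights in $\{1,\dots,4n+1\}$. In particular $\widehat G$ is a simply connected nilpotent group. The fields $X_u$ have weight one, so they generate a stratified subalgebra of step at most $4n+1$ with first layer $\{X_u\}\cong V$. We take for $G$ the corresponding connected subgroup, which is closed and simply connected. \qed

\paragraph{An interpolation inequality.}
For $d=0$ the next lemma is the estimate behind the examples of Liu and Sussmann \cite{LS}. Iterated primitives are used to a similar effect in \cite{CLN}.

\begin{lemma}\label{lem:interpolation}
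Consider a competitor and a number $\delta$ as in \eqref{eqn:delta}. Let $f_0,\dots,f_d$ be Lipschitz functions on $[0,L]$ that vanish at $0$. Assume that $\dot f_i=u_tf_{i+1}$ for $i<d$, that $|\dot f_d|\le M$, and that
$$\int_0^Lf_0^2\,\tau_j(u)\dd s=0$$
for some $j$. Then $\max|f_0|\le CM\delta^{d+1}$, where $C$ depends only on $c$ and $d$.
\end{lemma}
\begin{proof}
Put $M_i:=\max|f_i|$ for $i\le d$, and $M_{d+1}:=M$. Then $f_i$ is $M_{i+1}$-Lipschitz. It is enough to show that $M_i\le C_i\delta M_{i+1}$ for all $i\le d$, which we do by induction.

By \eqref{eqn:good}, $\tau_j(u)\ge c$ outside $N$, and $|\tau_j(u)|\le2$ everywhere. Hence $\int f_0^2\le(1+2/c)\,\delta M_0^2$. If $M_0>0$, the Lipschitz bound and $f_0(0)=0$ give $\int f_0^2\ge M_0^3/(3M_1)$. This settles the case $i=0$.

Let $1\le i\le d$ and let $|f_i(s)|=M_i$. Put $\ell:=A\delta$, with $A$ a large constant. If $s\le\ell$, then $M_i\le\ell M_{i+1}$. Otherwise
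$$\int_{s-\ell}^su_t\ge c(\ell-\delta)-\delta\ge\tfrac12c\ell,$$
and so
$$2C_{i-1}\delta M_i\ \ge\ 2M_{i-1}\ \ge\ \Big|\int_{s-\ell}^su_tf_i\Big|\ \ge\ \tfrac12c\ell M_i-\ell^2M_{i+1}.$$
For $A\ge8C_{i-1}/c$ this gives $M_i\le4\ell M_{i+1}/c$.
\end{proof}

\paragraph{A proof of Lemma \ref{lem:shadow}.}
We may assume that $L$, and hence $\delta$, is small. The variables $Y_i$ are then uniformly bounded along the competitor. Put $\eta:=\delta^2$. It is essential that the powers of $\eta$ lost below do not depend on $m$.

\medskip\noindent\emph{Step 1. The constraints almost hold.}
Since $P_j$ vanishes along $\gamma$, the coordinate $z_j(P_j^2)$ has equal values at both end-points. Thus $\int_0^LP_j^2\,\tau_j(u)\dd s=0$ along the competitor.

We apply Lemma \ref{lem:interpolation} to $f_0=P_j$. The functions $f_1,f_2,\dots$ are the successive formal derivatives of $P_j$, computed by the rule $Y_i'=Y_{i+1}$. They vanish along $\gamma$, hence at $s=0$. We can take $d=n-2$ in cases (C1), (C2), (C4), and $d=0$ in case (C3). This gives $|y-p|\lesssim\delta$, and $|P_j|\lesssim\delta^{16}=\eta^8$ for $j\ne J$. By the choice of the $v_j$,
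\begin{align}
Y_0[vv']&=Y_0[v]\,Y_0[v']+O(\eta^8)&&(v,v'\in\A_1),\label{eqn:mult}\\
\tfrac{\mathrm d}{\mathrm ds}Y_0[v]&=u_t\,Y_0[\pa v]+O(\eta^8)&&(v\in\A_0).\label{eqn:der}
\end{align}
We use these relations for finitely many fixed, possibly complex-valued, functions.

Apply \eqref{eqn:der} to the functions $1$ and $e^{\ii t}$, and use (C4). The derivatives of
$$Y_0[1],\qquad e^{-\ii t(s)}\,Y_0[e^{\ii t}],\qquad e^{-\ii\omega_lt(s)}\,\kappa_l(Y_0)$$
are $O(\eta^8)$. Therefore $Y_0[1]$, $Y_0[e^{\ii t}]$ and $\kappa_l(Y_0)$ differ by $O(\eta^8)$ from their values at $\Gamma_0(t(s))$.

In view of \eqref{eqn:mult}, it remains to control $b_k:=Y_0[\beta_k]$ for $k\in\Lambda$. The number $b_0$ is real and $b_{-k}=\overline{b_k}$. From $\beta_k\beta_{k'}=\beta_0\beta_{k+k'}$ we get
\begin{equation}\label{eqn:b}
b_kb_{k'}=b_0b_{k+k'}+O(\eta^8)\quad\text{for }k,k',k+k'\in\Lambda .
\end{equation}
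In particular $|b_k|^2=b_0^2+O(\eta^8)$.

\medskip\noindent\emph{Step 2. Times at which $|b_0|\le2\eta$.}
Here all $b_k$ are $O(\eta)$. Hence $Y_0$ and $\Gamma_0(t(s))$ agree up to $O(\eta)$ on $\A_1$, and by \eqref{eqn:mult} also on $\A_2$. That is,
\begin{equation}\label{eqn:passive}
Y_0(s)=\Gamma_0(t(s))+O(\eta).
\end{equation}

\medskip\noindent\emph{Step 3. Intervals on which $|b_0|\ge\eta$.}
Put $\chi_k:=b_k/b_0$. By \eqref{eqn:b},
$$|\chi_k|=1+O(\eta^6),\qquad\chi_k\chi_{k'}=\chi_{k+k'}+O(\eta^6).$$
Define $\vt(s)\in\mathbb T^3$ by $\vt_i:=\arg\chi_{e_i}$. Then $\chi_k=e^{\ii k\cdot\vt}+O(\eta^6)$ for all $k\in\Lambda$.

The function $\beta$ has a Fourier expansion $\sum_{k\in\Lambda}\alpha_ke^{\ii k\cdot\vt}$, so $\beta^2=\sum\alpha_k\beta_k$. By \eqref{eqn:mult}, $b_0^2=\sum\alpha_kb_k+O(\eta^8)$. Dividing by $b_0$ we find $b_0=\beta(\vt)+O(\eta^6)$, and so $b_k=\beta_k(\vt)+O(\eta^6)$. Consequently
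\begin{equation}\label{eqn:point}
Y_0[v]=v\big(t(s),\vt(s)\big)+O(\eta^6)\qquad(v\in\A_2).
\end{equation}

Next we determine the motion of $\vt(s)$. At $\vt(s)$ we have $|\beta|\ge\eta/2$ and $|\rho|\ge|\beta|^{1/m}$, whence $|\rho\beta|\ge\eta^2/4$. For $k\in\{0,e_1,e_2,e_3\}$ put $h_k:=Y_0[\rho\beta_k]$. By \eqref{eqn:point} and \eqref{eqn:der},
$$h_k=\rho\beta\,e^{\ii k\cdot\vt}+O(\eta^6),\qquad\dot h_k=u_t\big(\pa(\rho\beta)+\ii k_1\rho\beta\big)e^{\ii k\cdot\vt}+O(\eta^6).$$
It follows that
$$\frac{\dot h_k}{h_k}=u_t\Big(\frac{\pa(\rho\beta)}{\rho\beta}+\ii k_1\Big)+O(\eta^2).$$
Thus the derivative of $\arg(h_k/h_0)$ is $k_1u_t+O(\eta^2)$, while $\arg(h_k/h_0)=k\cdot\vt+O(\eta^4)$. So there is a constant triple $\xi=(a,\theta,\psi)$ such that $\vt(s)=(t(s)-a,\theta,\psi)+O(\eta^2)$ on the whole interval. Therefore
\begin{equation}\label{eqn:active}
Y_0(s)=\Gamma_\xi(t(s))+O(\eta^2),\qquad b_0(s)=\beta(t(s)-a,\theta,\psi)+O(\eta^2).
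\end{equation}

\medskip\noindent\emph{Step 4. The partition.}
The function $b_0$ vanishes at $s=0$ and at $s=L$. Call a component of $\{|b_0|>\eta\}$ \emph{active} if $|b_0|>2\eta$ somewhere on it. To the closure of an active component we attach the triple $\xi$ from Step 3. On it, the function
$$s\longmapsto|\beta(t(s)-a,\theta,\psi)|^{1/m}=|\cos(t(s)-a)-\cos\theta|\,|\sin\psi|^{1/m}$$
is $1$-Lipschitz. By \eqref{eqn:active}, it is at most $(4\eta/3)^{1/m}$ at the ends and at least $(5\eta/3)^{1/m}$ at some point. So each active component has length at least a constant times $\eta^{1/m}$, and their number is $O(\eta^{-1/m})=O(\delta^{-2/m})$.

To the complementary intervals we attach $\xi=0$, which gives (i). On them $|b_0|\le2\eta$, so (ii) follows from \eqref{eqn:passive} and \eqref{eqn:active}.

Property (iii) is trivial when $\xi=0$. On an active component, $|b_0|\lesssim L$ throughout and $|b_0|=\eta$ at the ends. By \eqref{eqn:active}, $\beta(t(s)-a,\theta,\psi)$ is then $O(L)$ throughout and $O(\eta)$ at the ends. Since $1-i/m\ge2/3$ for $i\le2n$, property (iii) follows from \eqref{eqn:flat}. \qed

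\end{document}
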